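\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\begin{document}

\title{Clearing Costs and the Limits of the Evacuation Time Criterion for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Georgiadis, Paschos, Libman and Tassiulas showed that a controlled service system cannot be stable at a rate above the one allowed by its minimal expected evacuation time. They assume that $k$ packets, wherever they are in the system, can be cleared in expected time $O(k)$. We replace this bound by $O(g(k))$, with $g$ nondecreasing, and determine exactly when their conclusion survives under stationary ergodic arrivals. It holds for all systems if and only if $\liminf g(k)/k<\infty$. It holds for all systems in which boundedly many packets have finitely many configurations if and only if $\sum 1/g(k)=\infty$. For bounded arrivals we also find the two thresholds that apply when the backlog must have a bounded time-average $p$th moment. Past each threshold, a system can be stable at any prescribed multiple of its evacuation rate. For every superlinear $g$ we construct two systems whose evacuation times agree under every policy and on every sample path, while their stability regions differ by an arbitrarily large factor.
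\end{abstract}

\section{Introduction}

The evacuation time of a service system is the time it needs to process a batch of packets when nothing else arrives. Let $\hat T(\bl)$ be the growth rate in $t$ of the minimal expected evacuation time of $t\bl$ packets. Georgiadis, Paschos, Libman and Tassiulas \cite{GPLT} proved, for a very general class of controlled systems, that $\hat T(\bl)\le1$ is necessary for stability at arrival rate $\bl$. For i.i.d.\ arrivals they also proved that $\hat T(\bl)<1$ is sufficient.

Their necessity proof runs a stable policy for a long time and then clears the few packets that are left. It uses the assumption that $k$ packets can be cleared in expected time $O(k)$, even when they are partly processed. This may fail if, for instance, the packets must be sorted or jointly decoded before they leave. Since a stable policy leaves only $O(1)$ packets behind with high probability, one might expect any finite bound on the clearing time to be enough.

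We show that it is not, and we find how much can be allowed. Let the expected clearing time be $O(g(k))$, where $g$ is nondecreasing and $g(k)\ge k$. We consider stability in the sense of \cite{GPLT}, under stationary ergodic arrivals. We also consider \emph{$p$-stability}, meaning a bounded time-average $p$th moment of the backlog, under bounded stationary ergodic arrivals. A system is \emph{locally finite} if boundedly many packets have only finitely many configurations. Theorem~\ref{thm:main} states that $\hat T(\bl)\le1$ is necessary throughout a class of systems if and only if $g$ satisfies the corresponding condition below.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|l|l}
 & all systems & locally finite systems\\ \hline
stability & $\liminf_k g(k)/k<\infty$ & $\sum_k 1/g(k)=\infty$\\
$p$-stability, $p>0$ & $\sup_r\sum_{k=r}^{r^2}k^p/g(k)=\infty$ & $\sum_k k^p/g(k)=\infty$
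\end{tabular}
\end{center}
Thus no superlinear bound can replace the linear one in \cite{GPLT}. In locally finite systems, $k\log k$ can replace it and $k\log^{1+\epsilon}k$ cannot. If the mean backlog must be bounded, $k^2$ is enough in all systems and $k^2\log k$ is not. The counterexamples have one input, one system state and Bernoulli arrivals, and they keep every other assumption of \cite{GPLT}.

For superlinear $g$, the criterion cannot be repaired by using another statistic of the evacuation time. Theorem~\ref{thm:twins} gives two systems with the same policies and, sample path by sample path, the same evacuation times. Their stability regions are $[0,1]$ and $[0,1/M]$, where $M\ge2$ is any integer.

The closest earlier work is \cite{GPLT} itself. Its counterexamples either forbid a policy to ignore waiting packets or omit the maximum over initial states. We know of no earlier result on the sharpness of its clearing assumption. The saturation rule of Baccelli and Foss \cite{BF} is a related criterion for a fixed policy, and it rests on sample path monotonicity, which is not assumed here. Neely \cite{Neely} proved for a class of networks that four common definitions of stability give the same region. In the present model, stability and bounded mean backlog can give different regions.

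Our constructions use a classical fact: rare large downward jumps can make a Markov chain ergodic although its mean drift is positive. The nonergodicity criteria of Kaplan \cite{Kaplan} and of Sennott, Humblet and Tweedie \cite{SHT} contain a condition that rules this out. Pemantle and Rosenthal \cite{PR} give related examples for moment bounds. The construction for general systems is also close in spirit to Feller's fair game that is unfavorable with probability tending to one \cite{Feller}. Our lower bounds combine a linear workload function, of the kind used in \cite{Meyn}, with a count of level crossings in the manner of Doob's upcrossing inequality.

\subsection{Preliminaries}
Vectors are written in bold, $|\boldsymbol{x}|=\sum_i|x_i|$, and $\boldsymbol{e}_i$ is the $i$th unit vector. Ceilings of vectors are taken coordinatewise. A \emph{clearing function} is a nondecreasing $g:\{0,1,\dots\}\to[1,\infty)$ with $g(k)\ge k$. We use one standard result of Loynes \cite{Loynes}: the length of a single-server queue with constant service time, stationary ergodic arrivals and load less than one is tight.

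\section{System Model and Admissible Policies}

We recall the model of \cite{GPLT} and keep its labels. Time is slotted. There are $n$ input queues, possibly some internal queues, and a finite set $\mathcal S$ of system states. In each slot a policy selects a control, which governs the next state and the random outcome of the slot, and an action, which says how packets are handled. Policies do not anticipate the future, may randomize, and have the following features.
\begin{itemize}
\item[F1)] The past history is known.
\item[F2)] When the internal queues are empty, the available choices depend only on the system state and the input queues.
\item[F3)] Any subset of the packets at the inputs may be ignored.
\end{itemize}
Let $T_s^\pi(\bk)$ be the time policy $\pi$ takes to make $\bk$ packets depart, when they start at the inputs in state $s$ and no others arrive. Put
\[
\bar T_s^*(\bk)=\inf_\pi\E\,T_s^\pi(\bk),\qquad \bar T^*(\bk)=\max_{s\in\mathcal S}\bar T_s^*(\bk),\qquad \bar T^*(\boldsymbol 0)=1 .
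\]
Every system in this paper satisfies the following statistical assumptions of \cite{GPLT}.
\begin{itemize}
\item[SA1)] $\bar T_s^*(\bk)$ is finite.
\item[SA2)] Policies know the statistics of the system and of the arrivals.
\item[SA3)] Packet markings are independent, and identically distributed at each input.
\item[SA4)] Given the state and the control, the next state and the outcome are independent of the past.
\item[SA6)] $\bar T_s^*(\bk)-\bar T_s^*(\bk+\boldsymbol e_i)$ is bounded above.
\end{itemize}
The remaining assumption is the one that we vary. Let $g$ be a clearing function.

\smallskip
\noindent\textbf{SA5$(g)$.} There is a constant $C$ with the following property. After any history that leaves $q$ packets in the system, a policy can make all of them depart in a further time whose conditional mean is at most $Cg(q)$.
\smallskip

We call this \emph{clearing} the system. Assumption SA5 of \cite{GPLT} is the case $g(k)=k+1$.

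The system is empty before time $0$, and the vector $\bA(t)$ arrives at the start of slot $t$. Throughout, $\{\bA(t)\}$ is stationary and ergodic and is independent of all other randomness. Its mean $\bl$ is finite and has positive coordinates. The backlog $Q(t)$ is the number of packets in the system just after $\bA(t)$ arrives, and $Q(-1)=0$. Hence $Q(t)\le Q(t-1)+|\bA(t)|$.

\begin{defn}
A policy is \emph{stable} if, from every initial state,
\[
\lim_{\ell\to\infty}\limsup_{t\to\infty}\Pr(Q(t)>\ell)=0 .
\]
For $p>0$, it is \emph{$p$-stable} if, from every initial state,
\[
\limsup_{N\to\infty}\frac1N\sum_{t<N}\E\,Q(t)^p<\infty .
\]
Whenever $p$-stability is discussed, we assume that $|\bA(t)|\le b$ for a constant $b$.
\end{defn}
The first notion is that of \cite{GPLT}, and $1$-stability is usually called strong stability. The stability region is the closure of the set of rates at which some policy is stable.

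\begin{defn}
A system is \emph{locally finite} if it can be described by a configuration $X(t)$ with two properties.
\begin{enumerate}
\item $X(t)$ is known to the policy and includes the system state and the packets present. The available choices, and the law of $X(t+1)$ given these choices and $\bA(t+1)$, depend on the history only through $X(t)$.
\item For each $q$, only finitely many configurations contain at most $q$ packets.
\end{enumerate}
\end{defn}

The simplest of our counterexamples is locally finite and has a quadratic clearing time.

\begin{example}\label{ex:quad}
A single input feeds a pile, and adding a packet to the pile takes one slot. If the pile held $j\ge1$ packets, then with probability $2/(j+2)$ those $j$ packets depart and only the new one remains. Otherwise the pile grows to $j+1$. A policy may also flush the whole pile, which takes $(M-1)j^2$ slots. Since
\[
\frac{j}{j+2}(j+1)^2+\frac{2}{j+2}=j^2+1,
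\]
each addition raises the expected flushing time by $M-1$. Evacuating $k$ packets therefore takes at least $Mk$ slots on average. However, a policy that never flushes accepts one packet per slot, and its pile is a positive recurrent chain with stationary law $1/(j(j+1))$.
\end{example}

\section{A Property of the Critical Evacuation Time Function}

By \cite[Lemma 5 and Theorem 6]{GPLT}, which do not use SA5, $\bar T^*$ is subadditive and
\[
\hat T(\br)=\lim_{t\to\infty}\bar T^*(\lceil t\br\rceil)/t
\]
exists and is finite and continuous. With $D=\max_i\bar T^*(\boldsymbol e_i)$, subadditivity gives
\begin{equation}\label{eq:linear}
\bar T^*(\bk)\le D|\bk|+1 .
\end{equation}
So a superlinear clearing time can arise only from packets that are already inside the system.

We need to compare $\hat T$ with procedures that decide, as they run, how many packets to process.

\begin{defn}
A \emph{round from $s$} starts in state $s$, with empty internal queues and an unlimited reserve of packets at each input. It releases packets from the reserve at times of its choice and processes them, ignoring the rest of the reserve. It ends at a stopping time $\Theta$ at which all released packets have departed. The vector $\bK$ of released packets must be bounded by a constant, and $\E\,\Theta$ must be finite.
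\end{defn}

A round can \emph{imitate} a policy $\pi$. It generates the vectors $\bA(t)$ itself, releases that many packets at time $t$, and acts as $\pi$ would. This is allowed by F1, F3 and SA2, as in the proof of \cite[Theorem 9]{GPLT}. Having generated $\bA(t)$, the round may also withhold these packets and clear the system instead. At most $Q(t-1)$ packets then have to be cleared.

\begin{lem}\label{lem:price}
Let SA5$(g)$ hold for some $g$. There are a state $s_0$, a vector $\by\in\mathbb R^n$ with $\by\cdot\bl\ge\hat T(\bl)$, and a constant $H$, such that every round from $s_0$ satisfies
\begin{equation}\label{eq:price}
\E[\by\cdot\bK-\Theta]\le H .
\end{equation}
\end{lem}
The proof is in the Appendix. We may think of $\by\cdot\bK$ as the work done in the round.

\section{Stability - Necessity}

In this section the system satisfies SA5$(g)$ and starts in the state $s_0$ of Lemma~\ref{lem:price}. We write
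\[
\gamma=\by\cdot\bl-1\ge\hat T(\bl)-1 .
\]
The first result is a small extension of the argument in \cite{GPLT}.

\begin{thm}\label{thm:a}
If $\liminf_k g(k)/k<\infty$ and some policy is stable, then $\hat T(\bl)\le1$.
\end{thm}
\begin{IEEEproof}
Let $k\to\infty$ along a sequence with $g(k)\le Bk$, and put $N=\lfloor k/(2|\bl|)\rfloor$. Consider the round that first generates $\bA(0),\dots,\bA(N-1)$. If their total exceeds $k$, it stops at once. Otherwise it imitates the stable policy for $N$ slots and then clears. By the $L^1$ ergodic theorem, $\E[\by\cdot\bK]=N\by\cdot\bl+o(N)$. For every $\ell$,
\[
\E\,\Theta\le N+Cg(\ell)+CBk\Pr(Q(N-1)>\ell).
\]
Now \eqref{eq:price} gives $\gamma\le2CB|\bl|\limsup_t\Pr(Q(t)>\ell)$. Letting $\ell\to\infty$ shows that $\gamma\le0$.
\end{IEEEproof}

To go further we stop the imitation when the backlog reaches a given level. Define the number and the rate of upward crossings of level $q$ by
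\[
V_q(N)=\sum_{t=1}^{N-1}1_{\{Q(t-1)<q\le Q(t)\}},\qquad v(q)=\liminf_{N\to\infty}\frac{\E\,V_q(N)}{N}.
\]
The next theorem says that a policy which beats the evacuation bound must cross every high level often.

\begin{thm}\label{thm:cross}
Let the system be locally finite, and let $\hat T(\bl)>1$. Under any policy $\pi$ that is stable or $p$-stable,
\begin{equation}\label{eq:cross}
\liminf_{q\to\infty}\,g(q)v(q)\ge\frac{\hat T(\bl)-1}{C}.
\end{equation}
\end{thm}
\begin{IEEEproof}
We first extend \eqref{eq:price} to other starting points. Call a configuration $x$ \emph{accessible} if $\Pr(X(t)=x)>0$ under $\pi$ for some $t$. A round from $x$ is defined as before, except that the packets of $x$ must also depart and are not counted in $\bK$. Let $H(x)$ be the supremum of $\E[\by\cdot\bK-\Theta]$ over these rounds.

We claim that $H(x)<\infty$ for accessible $x$. Choose $t$ and $L$ so that the event
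\[
\mathcal B=\Big\{X(t)=x,\ \sum_{u\le t}|\bA(u)|\le L\Big\}
\]
has probability $\alpha>0$. Imitate $\pi$ from $s_0$ up to time $t$, stopping earlier if more than $L$ packets would be released. On $\mathcal B$ continue with any given round from $x$, and otherwise clear. Applying \eqref{eq:price} to the resulting round gives
\[
\alpha H(x)\le H+|\by|L+t+Cg(L),
\]
which proves the claim.

Fix $\eta\in(0,\gamma)$. Either notion of stability implies that $\limsup_N N^{-1}\sum_{t<N}\Pr(Q(t)>\ell)\to0$ as $\ell\to\infty$. The variables $\by\cdot\bA(t)$ are integrable and identically distributed. We can therefore choose $\ell$ so that
\begin{equation}\label{eq:small}
\limsup_{N\to\infty}\frac1N\sum_{t=1}^{N-1}\E\Big[|\by\cdot\bA(t)|\,1_{\{\max(Q(t-1),Q(t))>\ell\}}\Big]\le\eta .
\end{equation}
By local finiteness there is a finite $H_\ell\ge0$ with $H(x)\le H_\ell$ for all accessible $x$ that contain at most $\ell$ packets.

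Fix $q>\ell$ and $N$, and define stopping times as follows.
\begin{itemize}
\item $\sigma_1$ is the first $t\ge0$ with $Q(t)\le\ell$.
\item $\tau_j$ is the first $t>\sigma_j$ with $Q(t)\ge q$, or $N$ if there is no such $t<N$.
\item $\sigma_{j+1}$ is the first $t>\tau_j$ with $Q(t)\le\ell$.
\end{itemize}
Let $J$ be the number of $j$ with $\sigma_j<N$. Each $\tau_j<N$ is an upward crossing of $q$, so $J\le1+V_q(N)$. For $j\le J$ put
\[
Z_j=\sum_{\sigma_j<t<\tau_j}\by\cdot\bA(t)-(\tau_j-\sigma_j).
\]
Condition on the history at time $\sigma_j<N$. Imitate the continuation of $\pi$ in slots $\sigma_j,\dots,\tau_j-1$, drawing arrivals from their conditional law. Then withhold $\bA(\tau_j)$ and clear. This is a round from $X(\sigma_j)$. It releases fewer than $qN$ packets and has fewer than $q$ to clear. The conditional mean of $Z_j$ is thus at most $H_\ell+Cg(q)$, and summing over $j$ gives
\[
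\E\sum_{j\le J}Z_j\le\big(Cg(q)+H_\ell\big)\big(1+\E\,V_q(N)\big).
\]

On the other hand, $\sum_{j\le J}(\tau_j-\sigma_j)\le N$. Every $t\in[1,N-1]$ outside the open intervals $(\sigma_j,\tau_j)$ has $Q(t)>\ell$ or $Q(t-1)>\ell$. By \eqref{eq:small},
\[
\liminf_{N\to\infty}\frac1N\,\E\sum_{j\le J}Z_j\ge\gamma-\eta .
\]
Hence $v(q)\ge(\gamma-\eta)/(Cg(q)+H_\ell)$. Let $q\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\begin{thm}\label{thm:bd}
Let the system be locally finite. Then $\hat T(\bl)\le1$ if some policy is stable and $\sum_k1/g(k)=\infty$. The same holds if some policy is $p$-stable and $\sum_kk^p/g(k)=\infty$.
\end{thm}
\begin{IEEEproof}
At time $t$ the backlog crosses at most $|\bA(t)|$ levels upward, and none of them exceeds $Q(t)$. Fatou's lemma gives $\sum_qv(q)\le|\bl|$. In the second case it also gives
\[
\sum_qq^pv(q)\le b\limsup_{N\to\infty}\frac1N\sum_{t<N}\E\,Q(t)^p<\infty .
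\]
If $\hat T(\bl)>1$, these bounds contradict \eqref{eq:cross}.
\end{IEEEproof}

Without local finiteness there may be no finite $H_\ell$, and we can use only rounds that begin at time $0$. Such a round still gives information about a whole range of levels.

\begin{thm}\label{thm:c}
If $\sup_r\sum_{k=r}^{r^2}k^p/g(k)=\infty$ and some policy is $p$-stable, then $\hat T(\bl)\le1$.
\end{thm}
\begin{IEEEproof}
Suppose that $\gamma>0$. Choose $w$ so that $\sum_{t<N}\E\,Q(t)^p\le wN$ for all $N\ge1$. For a large integer $r$, let
\[
N=\lceil8Cg(r)/\gamma\rceil,\qquad I(r)=\{q\ge r:\ g(q)\le r^{p/2}g(r)\}.
\]
The set $I(r)$ is a finite interval of integers that begins at $r$. Define the events
\[
E_q=\{Q(t)\ge q\text{ for some }t<2N\},\qquad F=\{Q(t)>r\text{ for all }N\le t<2N\}.
\]
By Markov's inequality, $\Pr(F)\le2wr^{-p}$.

Fix $q\in I(r)$. Let $\tau$ be the first $t\ge0$ at which one of the following holds: $Q(t)\ge q$; or $t>N$ and $Q(t-1)\le r$; or $t=2N$. Imitate the policy in slots $0,\dots,\tau-1$, withhold $\bA(\tau)$, and clear. Fewer than $q$ packets have to be cleared, and outside $E_q\cup F$ at most $r$. So \eqref{eq:price} gives
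\begin{equation}\label{eq:c1}
\E\Big[\sum_{t<\tau}\by\cdot\bA(t)-\tau\Big]\le H+Cg(r)+Cg(q)\big(\Pr(E_q)+\Pr(F)\big).
\end{equation}
Put $\Delta_N=\max_{u\le2N}|\sum_{t<u}\by\cdot(\bA(t)-\bl)|$. The ergodic theorem and bounded convergence show that $\E\Delta_N=o(N)$. Since $\tau>N$ outside $E_q$, the left side of \eqref{eq:c1} is at least
\[
\gamma N\big(1-\Pr(E_q)\big)-\E\Delta_N .
\]
Moreover, $Cg(r)\le\gamma N/8$, and $Cg(q)\Pr(F)\le2wCg(r)r^{-p/2}=o(N)$. For all large $r$, uniformly in $q\in I(r)$, we obtain
\[
\big(\gamma N+Cg(q)\big)\Pr(E_q)\ge\gamma N/2 .
\]
For large $r$ we also have $\gamma N\le9Cg(r)\le9Cg(q)$, and hence
\begin{equation}\label{eq:c2}
\Pr(E_q)\ge\frac{\gamma N}{20\,Cg(q)},\qquad q\in I(r).
\end{equation}

At most $b$ levels are reached for the first time in any one slot. Therefore $\sum_{t<2N}Q(t)^p\ge b^{-1}\sum_{q\ge1}q^p1_{E_q}$. Taking expectations and using \eqref{eq:c2},
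\begin{equation}\label{eq:c3}
\sum_{q\in I(r)}\frac{q^p}{g(q)}\le\frac{40\,bCw}{\gamma}\qquad\text{for all large }r.
\end{equation}

Finally, put $r_0=r$ and $r_{i+1}=1+\max I(r_i)$, so that $g(r_{i+1})>r^{p/2}g(r_i)$. With $L=\lceil4(1+p)/p\rceil$ we have $g(r_L)\ge r^{2+2p}$. The terms $k^p/g(k)$ with $r_L\le k\le r^2$ then sum to at most $1$. The terms with $r\le k<r_L$ are covered by $L$ applications of \eqref{eq:c3}. Thus $\sum_{k=r}^{r^2}k^p/g(k)$ is bounded in $r$, a contradiction.
\end{IEEEproof}

\section{Stability Beyond the Evacuation Bound}

One family of systems shows that all four conditions above are exact. It extends Example~\ref{ex:quad} by letting a successful addition earn \emph{credit}, which buys a run of additions during which the pile does not grow.

Fix an integer $M\ge2$ and put $c=M-1$. Let $h$ be an integer-valued function on $\{1,2,\dots\}$ with
\begin{equation}\label{eq:h}
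h(1)=c,\qquad h(j+1)-h(j)\ge M .
\end{equation}
In the system \emph{without credit}, let $B_m=0$. In the system \emph{with credit}, let $B_m$ be uniform on $\{m,\dots,2m-1\}$. Put $\beta_m=\E B_m$ and
\[
\theta(m,j)=\frac{h(j+1)-h(j)-c}{h(j+1)-c+c\beta_m}\in(0,1).
\]

\begin{defn}\label{def:pile}
The \emph{pile system} has one input and one processing unit. The unit is either empty or in a position $(m,j,z)$. Here $m$ is the number of packets fed to it since it was last empty, $j\ge1$ is the number it holds, and $z\ge0$ is its credit. Unless a flush is in progress, a policy chooses one of three actions.
\begin{enumerate}
\item \emph{Idle.} Nothing changes for one slot.
\item \emph{Flush} a nonempty unit. After $h(j)$ slots its packets depart and it is empty.
\item \emph{Feed} one input packet to the unit, which takes one slot.
\begin{itemize}
\item An empty unit moves to $(1,1,0)$.
\item From $(m,1,z)$ with $z\ge1$, the old packet departs and the unit moves to $(m+1,1,z-1)$.
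\item From $(m,j,0)$, a \emph{discharge} occurs with probability $\theta(m,j)$: the $j$ old packets depart, and the unit moves to $(m+1,1,B_m)$, with $B_m$ drawn independently. Otherwise the unit moves to $(m+1,j+1,0)$.
\end{itemize}
\end{enumerate}
\end{defn}

In the terms of \cite{GPLT}, there is one system state and one control. The outcome of a slot is an independent uniform variable, which resolves the random choices in a feed. The counters $m$ and $z$ are carried by the newest packet in the unit, so nothing is remembered once the unit is empty. Hence F1--F3 and SA2--SA4 hold. Without credit, $m$ plays no role and can be dropped, and the system is locally finite. Example~\ref{ex:quad} is the system without credit for $h(j)=cj^2$.

\begin{lem}\label{lem:evac}
In every pile system, $\bar T^*(k)=Mk$ for $k\ge1$, and any $q\ge1$ packets can be cleared within $h(q)+Mq$ slots. In particular SA1 and SA6 hold, and SA5$(g)$ holds whenever $h=O(g)$.
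\end{lem}
\begin{IEEEproof}
Feeding a packet to the empty unit and flushing it takes $M$ slots. This gives $\bar T^*(k)\le Mk$. After an initial flush it also gives the clearing bound.

For the lower bound, let $\Phi=0$ for the empty unit and $\Phi=h(j)-cz$ in position $(m,j,z)$. Every feed increases $\Phi$ by $c$ in conditional expectation. This is immediate in the first two cases of a feed. In the third case, the mean of the new value is
\[
h(j+1)-\theta(m,j)\big(h(j+1)-c+c\beta_m\big)=h(j)+c .
\]
An evacuation with finite mean duration makes exactly $k$ feeds, and the $k$ increments of $\Phi$ are bounded. Their sum equals the sum of the values of $\Phi$ at the starts of the flushes. Since $\Phi\le h(j)$, this is at most the total flushing time. The mean evacuation time is therefore at least $k+ck=Mk$.
\end{IEEEproof}

Let $\pi_f$ be the policy that feeds whenever the input queue is nonempty and never flushes. Let $J_m$ be the number of packets in the unit after $m$ feeds, with $J_0=0$. Under $\pi_f$,
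\begin{equation}\label{eq:split}
Q(t)=Q_{\rm in}(t)+J_{\nu(t)},
\end{equation}
where $Q_{\rm in}$ is the length of a single-server queue with unit service time and $\nu(t)$ is the number of feeds before time $t$. Both are functions of the arrivals, so they are independent of $\{J_m\}$. For Bernoulli arrivals, $Q_{\rm in}(t)\le1$. It remains to bound $J_m$ uniformly in $m$.

Say that a \emph{climb starts at $u$} if the position after $u$ feeds is $(u,1,0)$. Such a climb reaches height $j$ with probability
\[
G_u(j)=\prod_{i=1}^{j-1}\big(1-\theta(u+i-1,i)\big).
\]
For $2\le j\le m$ and $u=m-j+1$, we have
\begin{equation}\label{eq:climb}
\Pr(J_m=j)=\Pr(\text{a climb starts at }u)\,G_u(j).
\end{equation}

\begin{lem}\label{lem:climb}
a) In the system with credit, a climb starts at $u$ with probability at most $3/u$.

b) If $\sum_j1/h(j)<\infty$, then in both systems $G_u(j)\le K_0(1+\beta_u)/h(j)$ for a constant $K_0$.
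\end{lem}
\begin{IEEEproof}
a) The case $u=1$ is trivial. After a discharge from a position $(m,j,0)$, the next climb starts at $m+1+B_m\in[2m+1,3m]$, and there is no discharge before it starts. So a start at $u>1$ requires a discharge with $m\in[u/3,u/2)$, and at most one discharge has $m$ in this interval. Given such a discharge, $B_m$ takes the required value with probability at most $1/m\le3/u$.

b) Put $a_i=h(i)+c\beta_{u+i-1}$. Let $\kappa=c$ without credit and $\kappa=5c/2$ with credit. Then $1-\theta(u+i-1,i)=a_i/(a_{i+1}-\kappa)$, so
\[
G_u(j)=\frac{a_1}{a_j}\prod_{i=2}^{j}\Big(1+\frac{\kappa}{a_i-\kappa}\Big).
\]
For $i\ge2$ we have $a_i-\kappa\ge h(i)-c\ge h(i)/2$. The product is therefore at most $\exp(5c\sum_i1/h(i))$. Also $a_1=c(1+\beta_u)$ and $a_j\ge h(j)$.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $g$ be a clearing function and let $p>0$. Consider systems that satisfy F1--F3, SA1--SA4, SA6 and SA5$(g)$, with stationary ergodic arrivals. In c) and d) the arrivals are also bounded.
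\begin{enumerate}
\item[a)] Stability implies $\hat T(\bl)\le1$ in all such systems if and only if $\liminf_kg(k)/k<\infty$.
\item[b)] Stability implies $\hat T(\bl)\le1$ in all such locally finite systems if and only if $\sum_k1/g(k)=\infty$.
\item[c)] $p$-stability implies $\hat T(\bl)\le1$ in all such systems if and only if $\sup_r\sum_{k=r}^{r^2}k^p/g(k)=\infty$.
\item[d)] $p$-stability implies $\hat T(\bl)\le1$ in all such locally finite systems if and only if $\sum_kk^p/g(k)=\infty$.
\end{enumerate}
If one of these conditions on $g$ fails, then for every integer $M\ge2$ the corresponding class contains a pile system with $\hat T(\lambda)=M\lambda$ in which $\pi_f$ is stable (in c) and d), $p$-stable) for Bernoulli arrivals of every rate $\lambda\le1$.
\end{thm}
\begin{IEEEproof}
The ``if'' parts are Theorems~\ref{thm:a}, \ref{thm:bd} and \ref{thm:c}. For the rest, by Lemma~\ref{lem:evac} and \eqref{eq:split}, it suffices to choose $h=O(g)$ so that $\{J_m\}$ is tight in a) and b), and so that $\sup_m\E J_m^p<\infty$ in c) and d). In b), c) and d) we take
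\[
h(j)=c+M(j-1)+\lceil g(j)\rceil-\lceil g(1)\rceil .
\]
This satisfies \eqref{eq:h}, and $h/g$ is bounded above and below by positive constants.

\emph{Cases b) and d).} Use the system without credit. In both cases $\sum1/h(j)<\infty$. By \eqref{eq:climb} and Lemma~\ref{lem:climb}, $\Pr(J_m=j)\le K_0/h(j)$ for all $m$ and all $j\ge2$. This gives tightness in b) and a uniform bound on $\E J_m^p$ in d).

\emph{Case c).} Use the system with credit. Suppose that $\sum_{k=r}^{r^2}k^p/g(k)\le S$ for all $r\ge1$. Taking $r=\lceil k/2\rceil$ shows that $g(k)\ge(k/2)^{1+p}/S$ for $k\ge3$, so $\sum1/h(j)<\infty$. Since $1+\beta_u\le2u$, Lemma~\ref{lem:climb} gives
\[
\Pr(J_m=j)\le\min\Big\{\frac{3}{m-j+1},\ \frac{6K_0}{h(j)}\Big\},\qquad2\le j\le m .
\]
Let $j_0=m^{1/(1+p)}$. For large $m$, the first bound shows that the values $2\le j\le j_0$ contribute at most $(6/m)j_0^{1+p}=6$ to $\E J_m^p$. The range $j_0<j\le m$ is covered by $\lceil\log_2(1+p)\rceil$ intervals of the form $[r,r^2]$. By the second bound, each interval contributes at most a constant multiple of $S$. Hence $\sup_m\E J_m^p<\infty$.

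\emph{Case a).} Here $g(k)/k\to\infty$. Use the system with credit, and take
\begin{equation}\label{eq:ha}
d(i)=M+\Big\lfloor\min\Big\{\ln i,\ \inf_{l\ge i}\frac{g(l)}{l}\Big\}\Big\rfloor,\qquad h(j)=c+\sum_{i=1}^{j-1}d(i).
\end{equation}
Then $d$ is nondecreasing and unbounded, \eqref{eq:h} holds, and
\begin{equation}\label{eq:hbound}
h(j)\le Mj+\min\{g(j),\ j\ln j\}.
\end{equation}
Fix $\epsilon\in(0,1/2]$, and choose $i_0$ so that $c/d(i_0)\le\epsilon/2$. We have $h(i+1)-c\le i\,d(i)$ and $\beta_m\le2m$. For $i\ge i_0$ it follows that
\[
\theta(u+i-1,i)\ge\frac{d(i)-c}{i\,d(i)+2c(u+i)}\ge\frac{1-\epsilon/2}{i+\epsilon(u+i)}\ge\frac{1}{2(i+\epsilon u)} .
\]
Hence, for $j\ge i_0$,
\[
G_u(j)\le\exp\Big(-\frac12\sum_{i=i_0}^{j-1}\frac1{i+\epsilon u}\Big)\le\sqrt{\frac{i_0+\epsilon u}{j}} .
\]
The last bound is trivially true for $j<i_0$ as well. By \eqref{eq:climb} and Lemma~\ref{lem:climb} a),
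\[
\Pr(J_m\ge2)\le3\sqrt{i_0}\sum_{u=1}^{m-1}\frac1{u\sqrt{m-u}}+3\sqrt\epsilon\sum_{u=1}^{m-1}\frac1{\sqrt{u(m-u)}} .
\]
The first sum is $O(m^{-1/2}\ln m)$ and the second is at most $4$. Since $\epsilon$ is arbitrary,
\begin{equation}\label{eq:one}
\lim_{m\to\infty}\Pr(J_m=1)=1 ,
\end{equation}
and $\{J_m\}$ is tight.
\end{IEEEproof}

\textbf{Remarks}
\begin{enumerate}
\item The constant in \eqref{eq:cross} is best possible. Take Example~\ref{ex:quad} with $M=2$, policy $\pi_f$ and one arrival in every slot. Then SA5$(g)$ holds with $C=1$ and $g(q)=q^2+1$. Since $Q(t)=1+J_t$, we have $v(q)=1/(q(q-1))$ for $q\ge3$. Both sides of \eqref{eq:cross} equal $1$.

\item In Example~\ref{ex:quad} with Bernoulli arrivals, $\pi_f$ is stable at every rate $\lambda\le1$, and is $p$-stable for every $p<1$. By Theorem~\ref{thm:bd}, no policy has bounded mean backlog when $\lambda>1/M$.

\item The sufficiency result \cite[Theorem 15]{GPLT} says that, for i.i.d.\ arrivals, $\hat T(\bl)<1$ makes the epoch-based policy stable. Its proof uses SA5 only to obtain a bound of the form \eqref{eq:linear}. For i.i.d.\ arrivals, the conditions in a) and b) are therefore also the exact conditions for the stability region to equal $\{\bl:\hat T(\bl)\le1\}$ throughout the class.

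\item Policies in a pile system cannot create dummy packets, a feature that is optional in \cite{GPLT}. The counterexample in a) survives if dummy packets are allowed but must also be evacuated. Suppose an evacuation makes $Y\ge k$ feeds, with $\E Y<\infty$. Applying the argument of Lemma~\ref{lem:evac} to the first $\min(Y,L)$ feeds shows that the mean flushing time is at least $c\,\E\min(Y,L)-h(L)\Pr(Y>L)$. By \eqref{eq:hbound}, $\sum1/h(L)=\infty$, so $\liminf_Lh(L)\Pr(Y>L)=0$. The mean evacuation time is again at least $Mk$.
\end{enumerate}

\section{Application: Equal Evacuation Times and Different Stability Regions}

Consider the system of case a). By \eqref{eq:one}, feeding $k$ packets and then flushing takes $k+c$ slots with probability tending to one, although the mean is at least $Mk$. This suggests replacing the mean evacuation time by a median or another quantile. We now use both directions of Theorem~\ref{thm:main} to show that no such change can work.

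\begin{thm}\label{thm:twins}
Let $g$ be a clearing function with $g(k)/k\to\infty$, and let $M\ge2$ be an integer. There are two systems, each with one input and one system state, that satisfy F1--F3, SA1--SA4, SA6 and SA5$(g)$ and have the following properties.
\begin{enumerate}
\item They have the same admissible policies, and they can be coupled so that $T^\pi(k)$ is the same in both, for every $\pi$ and $k$ and on every sample path.
\item Under stationary ergodic arrivals of rate $\lambda$, the first system has a stable policy if $\lambda<1$ and none if $\lambda>1$. The second has one if $\lambda<1/M$ and none if $\lambda>1/M$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The first system is the pile system with credit, with $h$ as in \eqref{eq:ha}. For $\lambda<1$, policy $\pi_f$ is stable by \eqref{eq:split}, \eqref{eq:one} and Loynes' theorem. For $\lambda>1$ no policy is stable, because at most one packet leaves the input queue in each slot.

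The second system has the same unit and the same actions. The only change concerns packets that would depart during a feed. They now move to an internal holding queue, and they depart at the end of the next flush.

The holding queue is empty whenever the unit is empty, so F2 still holds. In either system, the departure instants are determined by the actions and the outcomes. A policy is thus a rule that selects actions from past arrivals, actions and outcomes, and the same rules are admissible in both systems. Drive the two systems with the same outcomes and the same randomization. Their units then follow the same path. An evacuation of either system ends exactly when the flush following the last feed ends. This proves the first property, and it shows that the second system also has $\hat T(\lambda)=M\lambda$. The clearing bound $h(q)+Mq$ is unchanged, so SA5$(g)$ holds.

In position $(m,j,z)$, the second system contains at least $m$ packets. Also $j\le m$ and $z\le2m$, and the remaining flush time is at most $h(m)$. The second system is therefore locally finite. By \eqref{eq:hbound}, it satisfies SA5$(g_1)$ with
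\[
g_1(k)=(k+1)\big(1+\ln(k+1)\big),\qquad\sum_k1/g_1(k)=\infty .
\]
Theorem~\ref{thm:bd}, applied with $g_1$, shows that it has no stable policy when $M\lambda>1$. When $M\lambda<1$, alternating feeds and flushes gives a single-server queue with service time $M$, which is stable by Loynes' theorem.
\end{IEEEproof}

\appendices

\section{Proof of Lemma \ref{lem:price}}

By F2, F3, SA3 and SA4, rounds can be run one after another. They can also be run inside an evacuation as long as enough packets remain. In both cases, the law of a round given the past depends only on its starting state.

Write $s\to s'$ if some round from $s$ ends in $s'$ with positive probability. We allow the empty round, so this relation is reflexive and transitive. Call $s$ \emph{terminal} if $s\to s'$ implies $s'\to s$. Since $\mathcal S$ is finite, every state leads to a terminal state. We fix two kinds of procedures.
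\begin{enumerate}
\item For each state, fix a round from it that ends in a terminal state with positive probability. Repeating these rounds until a terminal state is reached is the \emph{entrance}.
\item For each terminal $s$ and each $s'$ with $s\to s'$, fix a round from $s'$ that ends in $s$ with positive probability. Any state in which this round can end is again reachable from $s$. Repeating these rounds until $s$ is reached is the \emph{return to $s$}.
\end{enumerate}
Only finitely many different rounds are involved, so the number of rounds used in a procedure has a geometric tail. Hence one constant $H_0$ bounds the mean duration of every procedure and the mean number of packets that it releases.

A \emph{cycle at $s$}, for terminal $s$, is a round from $s$ followed by the return to $s$. Associate with a cycle the pair formed by its mean vector of released packets and its mean duration. Let $\Gamma_s\subseteq\mathbb R^{n+1}$ be the set of nonnegative multiples of these pairs. Since we may randomize between two rounds, $\Gamma_s$ is a convex cone. Define
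\[
\varphi_s(\br)=\inf\{\vartheta:\ (\br,\vartheta)\in\Gamma_s\}\in[0,\infty].
\]
This function is convex and positively homogeneous.

Releasing $m$ packets at input $i$ and clearing them leads to a cycle whose mean vector is within $H_0$ of $m\boldsymbol e_i$. The closure of the convex cone $\{\varphi_s<\infty\}$ therefore contains the nonnegative orthant. It follows that $\varphi_s$ is finite in a neighborhood of $\bl$.

We claim that
\begin{equation}\label{eq:claim}
\hat T(\bl)\le\max_{s\text{ terminal}}\varphi_s(\bl).
\end{equation}
Let $\vartheta$ exceed the right side. For each terminal $s$, choose a cycle with mean vector $\mu_s\bl$ and mean duration at most $\mu_s\vartheta$, where $\mu_s>0$. Let $L$ bound the number of packets released by any single round in these cycles or in the entrance. Fix $\eta\in(0,1)$, and evacuate $\lceil t\bl\rceil$ packets from any initial state as follows.
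\begin{itemize}
\item Run the entrance, and let $s$ be the state reached.
\item Run the chosen cycle at $s$ a total of $\lfloor(1-\eta)t/\mu_s\rfloor$ times.
\item Interrupt this schedule if a round is due to start while some input has fewer than $L$ packets.
\item When the schedule ends or is interrupted, evacuate the remaining packets. They are all at the inputs, so \eqref{eq:linear} applies.
\end{itemize}
The schedule has mean duration at most $H_0+\vartheta t$. Given $s$, and with an unlimited reserve, its cycles are i.i.d. By the law of large numbers, the total vector it would release, divided by $t$, tends to $(1-\eta)\bl$ in probability. Since all $\lambda_i$ are positive, the probability of an interruption tends to zero. The number of remaining packets is at most $|\lceil t\bl\rceil|$, so its mean is $\eta|\bl|t+o(t)$. Hence $\hat T(\bl)\le\vartheta+D\eta|\bl|$, and \eqref{eq:claim} follows.

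Let $s_0$ attain the maximum in \eqref{eq:claim}, and let $\by$ be a subgradient of $\varphi_{s_0}$ at $\bl$. Positive homogeneity gives
\[
\by\cdot\bl=\varphi_{s_0}(\bl)\ge\hat T(\bl),\qquad\by\cdot\br\le\varphi_{s_0}(\br)\ \text{ for all }\br .
\]
Take any round from $s_0$, and let $\bK'$ and $\Theta'$ refer to the return that follows it. Then
\[
\by\cdot\E[\bK+\bK']\le\varphi_{s_0}\big(\E[\bK+\bK']\big)\le\E[\Theta+\Theta'] .
\]
This proves \eqref{eq:price} with $H=(1+|\by|)H_0$.\hfill$\blacksquare$

\end{document}
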